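# A Short Proof of the Degree Bound for Social Priors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Gaussian prior that ties together the weights of related features cannot offer both strong ties and wide marginals at nodes of high degree. Chakrabarti and Herbrich made this precise. If message passing gives every node precision $\tau$, every link has variance $\sigma_{sp}^2$, and the maximum degree is $\Delta$, then $\sigma_{sp}^2\tau>\Delta(\Delta-2)/(\Delta-1)$, and at most a fraction $1/(\Delta-1)^2$ of any new precision reaches a neighbor. We derive both bounds, with the same constants, from a one-line identity and the choice of a smallest message. No quadratic is solved and no matrix is differentiated. The same approach proves their guarantees for the mixture prior and shows that the degree bound is sharp. We also show that the bound fails if the common precision is taken to be the exact marginal precision on a graph with loops, and we prove a replacement for that case.

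**Categories and Subject Descriptors:** I.2.6 [**Learning**]: Parameter Learning

**Keywords:** Social Prior, Gaussian Message Passing, Mixture Model

## 1. INTRODUCTION

A learner with many rarely active features can use its data better if it knows which features are related. Suppose that each user of a social network has a weight $w_i$, and that friends tend to have similar weights. A prior that penalizes $w_i-w_j$ on every friendship then lets data about one user inform the weights of others.

Chakrabarti and Herbrich [2] showed that the Gaussian version of this idea, SocialPrior, breaks down at high degrees. Their paper has no numbered theorem. We take its main result to be the *degree bound*, which consists of their Corollaries 2 and 3 on precisions and their Lemma 3 on influence. We also treat its positive counterpart, that their MixturePrior escapes the bound (their Lemmas 6 and 7). Their intermediate ShadowPrior model plays no part in these results, and we do not discuss it.

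The argument in [2] has four steps. It differentiates a matrix inverse to compare the graph with a star. It solves the two coupled message equations of a link, obtaining a formula with a square root. It inserts this formula into a sum and solves a quadratic inequality. Finally, it bounds the influence by a separate analysis, which is only sketched.

The messages never need to be computed. Both quantities of interest are elementary functions of one ratio: the precision a node receives from all its other sources, divided by the precision it receives over one link. At a node of degree $d$, this ratio exceeds $d-1$ on the weakest link, and both bounds follow.

We make three contributions.

(1) We give a complete proof of the degree bound in a few lines (Lemma 1 and Theorem 1). It covers the stars used in [2], and every message-passing fixed point on every graph.

(2) We prove the guarantees for MixturePrior in the same way, adding an exact threshold and a lower bound on influence (Theorem 2).

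(3) We clarify the scope of the bound. Two broader readings of the statements in [2] are false (Section 3), but a bound for exact marginals holds at cut vertices (Theorem 3).

Section 2 reviews earlier work, and Section 3 settles what is to be proved. Section 4 gives the proofs, with the main one in Section 4.1. Section 5 treats exact marginals on graphs with loops, and Section 6 concludes.

## 2. RELATED WORK

Two lines of work are relevant: (a) Gaussian message passing, and (b) electrical networks.

**Gaussian Message Passing.** The models, the degree bound, and the idea of comparing a node's precision with its incoming messages are all due to [2]. We know of no other published proof of the bound. Moallemi and Van Roy [5] had earlier studied the same recursion, with unit prior precisions, as consensus propagation. Weiss and Freeman [8] showed that message passing can give incorrect variances on graphs with loops.

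Our Eq. 5 is a form of the classical Schur complement identity for Green functions on trees. See Avni, Breuer and Simon [1] for that theory, and Watanabe [7, Eq. 2.3] for the identity and its relation to belief propagation. We claim no novelty for the identity, which we derive from scratch. Our contribution is to use it to avoid solving for the messages.

**Electrical Networks.** Gaussian factor graphs correspond to resistor networks [6]. In that language, our comparison of a graph with its star is Rayleigh's monotonicity principle, with its usual variational proof [4]. The elimination step in Section 5 is Kron reduction [3]. We include both arguments. Neither is needed for Theorem 1.

## 3. EXPLORATORY ANALYSIS

We first fix the meaning of the bound. Let $G$ be a finite simple graph with maximum degree $\Delta$. Give it prior variances $\phi_i^2$ and link variances $\sigma_{ij}^2=\sigma_{ji}^2$, all positive and finite. SocialPrior is the density proportional to $e^{-Q(\boldsymbol w)/2}$, where

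$$Q(\boldsymbol w)=\sum_i\frac{w_i^2}{\phi_i^2}+\sum_{i\sim j}\frac{(w_i-w_j)^2}{\sigma_{ij}^2}$$

and each link is counted once. There are two notions of precision for this model.

**Exact precisions.** Let $\tau_i^*=1/\mathrm{Var}(w_i)$, and write $Q(\boldsymbol w)=\boldsymbol w'A\boldsymbol w$. Cauchy–Schwarz gives $w_i^2\le (A^{-1})_{ii}\,Q(\boldsymbol w)$, with equality for multiples of the $i$th column of $A^{-1}$. Hence

$$\tau_i^*=\min\{Q(\boldsymbol w): w_i=1\}.\tag{1}$$

**Message-passing precisions.** Let $m_{ij}>0$ be the precision of the message from $i$ to $j$. Put

$$\tau_i=\frac1{\phi_i^2}+\sum_{j\sim i}m_{ji},\qquad \beta_{ij}=\tau_i-m_{ji},\tag{2}$$

so that $\beta_{ij}>0$ is the precision of $i$ without the message from $j$. The messages form a *fixed point* if, in both directions of every link,

$$m_{ij}=\frac{1}{1/\beta_{ij}+\sigma_{ij}^2}=\frac{\beta_{ij}}{1+\sigma_{ij}^2\beta_{ij}}.\tag{3}$$

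This is the standard sum-product rule, from which [2] also starts. On a forest, $\tau_i=\tau_i^*$. Indeed, integrating out the variables from the leaves toward $i$ produces Eqs. 2 and 3, because precisions add under products and variances add under convolution.

Suppose new data adds precision $\delta>0$ at $i$. As in [2], the *influence* $I_{ij}(\delta)$ is the increase in $m_{ij}$, and hence in $\tau_j$, when this message is recomputed with $\beta_{ij}+\delta$ in place of $\beta_{ij}$. On a forest, this is the exact change in $\tau_j^*$.

**Which precisions are equal?** The calculation in [2] assumes equal precisions in a star, where the two notions agree, and then passes to $G$ by monotonicity. That deduction is valid (Corollary 1 below). The bound is false, however, if one assumes only that the *exact* precisions in $G$ are equal.

To see this, take the complete graph on $\Delta+1\ge4$ nodes, with $\sigma_{ij}^2=1$ and $\phi_i=\phi$. By symmetry, all nodes have the same exact precision $\tau^*$. The all-ones vector in Eq. 1 gives $\tau^*\le(\Delta+1)/\phi^2$, which can be arbitrarily small. For example, $\Delta=3$ and $\phi=2$ give $\tau^*\le1$, while the bound would require $\tau^*>3/2$.

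**Which link is constrained?** Corollary 2 of [2] allows unequal link variances and does not quantify the neighbor $j$. It must be read as "for some $j$". Consider a star with prior precision $1/5$ at the center, prior precisions $3/5,\,4/5,\,4/5$ at the leaves, and link variances $5/6,\,15/4,\,15/4$. The messages $2/5,\,1/5,\,1/5$, sent in both directions, form a fixed point with every $\tau_i=1$. Yet the first link has $\sigma_{ij}^2\tau=5/6<3/2$.

## 4. PROPOSED METHOD

For both models, we show that equal precisions at the ends of a link force equal messages across it. We then express $\sigma_{ij}^2\tau$ in terms of the message.

### 4.1 Analysis of SocialPrior

Consider any fixed point on any graph, and set $x_{ij}=1+\sigma_{ij}^2\beta_{ij}>1$. Eq. 3 then reads $m_{ij}=\beta_{ij}/x_{ij}$.

**LEMMA 1.** *If $i\sim j$ and $\tau_i=\tau_j=\tau$, then*

$$\sigma_{ij}^2\tau=x_{ij}-\frac1{x_{ij}}\qquad\text{and}\qquad x_{ij}=\frac{\beta_{ij}}{m_{ji}}.\tag{4}$$

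PROOF. Multiplying $\tau_i=\beta_{ij}+\beta_{ji}/x_{ji}$ by $\sigma_{ij}^2$ gives

$$\sigma_{ij}^2\tau_i=(x_{ij}-1)+\frac{x_{ji}-1}{x_{ji}}=\frac{x_{ij}x_{ji}-1}{x_{ji}}.\tag{5}$$

The last numerator is positive and symmetric in $i$ and $j$. So $\tau_i=\tau_j$ forces $x_{ij}=x_{ji}$, which gives the first claim. Then $\beta_{ij}=\beta_{ji}$ as well, so $m_{ji}=\beta_{ij}/x_{ij}$. □

**THEOREM 1 (DEGREE BOUND).**

*(a) Suppose that node $i$ has degree $d\ge2$, and that $i$ and its neighbors have precision $\tau$. Then, for some neighbor $j$ and all $\delta>0$,*

$$\sigma_{ij}^2\tau>\frac{d(d-2)}{d-1}\qquad\text{and}\qquad I_{ij}(\delta)<\frac{\delta}{(d-1)^2}.$$

*(b) Suppose that all nodes have precision $\tau$, all links have variance $\sigma_{sp}^2$, and $\Delta\ge2$. Then both inequalities hold in both directions of every link, with $\Delta$ in place of $d$.*

PROOF. (a) Choose $j$ with the smallest $m_{ji}$. By Eq. 2, $\beta_{ij}$ is a positive prior precision plus $d-1$ messages, each at least $m_{ji}$. Lemma 1 therefore gives $x:=x_{ij}>d-1$. Hence

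$$\sigma_{ij}^2\tau=x-\frac1x>(d-1)-\frac1{d-1}=\frac{d(d-2)}{d-1},$$

$$I_{ij}(\delta)=\frac{\beta_{ij}+\delta}{x+\sigma_{ij}^2\delta}-\frac{\beta_{ij}}{x}=\frac{\delta}{x\,(x+\sigma_{ij}^2\delta)}<\frac{\delta}{(d-1)^2}.\tag{6}$$

(b) Since $x-1/x$ is strictly increasing for $x>0$, Eq. 4 shows that all the $x_{ij}$ are equal. The argument for (a), at a node of degree $\Delta$, shows that their common value exceeds $\Delta-1$. The two displays then apply to every link. □

This completes the proof of the main result. The passage from a star to the whole graph is also immediate.

**COROLLARY 1.** *Let $G'$ be the star formed by the $d\ge2$ links at $i$, with variances inherited from $G$. If the nodes of $G'$ all have precision $\tau$ in $G'$, then $\sigma_{ij}^2\,\tau_i^*(G)>d(d-2)/(d-1)$ for some neighbor $j$.*

PROOF. Passing from $G'$ to $G$ adds nonnegative terms to $Q$, so $\tau_i^*(G)\ge\tau$ by Eq. 1. Apply Theorem 1(a) to $G'$. □

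INTUITION. On a tree with equal precisions, the pair $(w_i,w_j)$ on a link has precision matrix $\sigma_{ij}^{-2}\left(\begin{smallmatrix}x&-1\\-1&x\end{smallmatrix}\right)$, so its correlation is $1/x$. The proof says that a node of degree $d$ has a neighbor with which its correlation is below $1/(d-1)$. So weak a correlation requires a loose link, and such a link passes on little new precision.

### 4.2 The MixturePrior Model

In MixturePrior, a link is absent with probability $\pi_{ij}$ and present, with variance $s=\sigma_{sp}^2$, with probability $q_{ij}=1-\pi_{ij}$. Links with $q_{ij}=0$ carry no message, so we delete them. The choice proposed in [2] is

$$q_{ij}=\min\left(1,\ \frac{k}{\max(\deg(i),\deg(j))}\right),\tag{7}$$

which ensures that $\sum_{j\sim i}q_{ij}\le k$ at every node.

We take the update rule of [2, Eqs. 13 and 15] as the definition of the algorithm, in place of Eq. 3. Dropping the subscripts on $q$ and $\pi$, and writing $a=1/\beta_{ij}$ and $b=1/\beta_{ji}$, the rule is

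$$\frac1{\beta_{ij}+m_{ji}}=\pi a+\frac{q}{1/a+1/(b+s)}=a-\frac{qa^2}{a+b+s}.\tag{8}$$

Inverting and subtracting $1/a$ gives the equivalent form

$$m_{ji}=\frac{q}{s+b+\pi a}.\tag{9}$$

Throughout, $y=s\tau$.

**LEMMA 2.** *At a fixed point with $\tau_i=\tau_j=\tau$, we have $m_{ij}=m_{ji}=r_{ij}\tau$, where $r_{ij}$ is the unique solution in $(0,1)$ of*

$$F_q(r):=\frac qr-\frac{2-q}{1-r}=y.\tag{10}$$

*Moreover, $r_{ij}<q/2$. Conversely, these messages satisfy Eq. 9 in both directions whenever $\tau_i=\tau_j=\tau$.*

PROOF. Subtracting the two directions of Eq. 8 gives

$$0=(a-b)\left(1-\frac{q(a+b)}{a+b+s}\right).$$

The second factor is positive, so $a=b$ and the two messages are equal. With $m_{ji}=r\tau$ and $a=b=1/((1-r)\tau)$, Eq. 9 is equivalent to Eq. 10. Finally, $F_q$ decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$, and it vanishes at $q/2$. □

Solving Eq. 10 gives the closed form $m_{ji}=\big(y+2-\sqrt{y^2+4+4y\pi}\big)/(2s)$ of [2, Lemma 6]. We will not need it.

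Call $(\tau,s)$ *attainable* if some choice of prior variances has a fixed point with every $\tau_i=\tau$.

**THEOREM 2.**

*(a) Suppose that $\sum_{j\sim i}q_{ij}\le k$ at every node, where $k\ge2$. Then $(\tau,s)$ is attainable whenever $y>k(k-2)/(k-1)$. In particular, for $k=2$, every pair is attainable on every graph.*

*(b) If all $q_{ij}$ equal $q$ and $\Delta\ge2$, then $(\tau,s)$ is attainable if and only if*

$$y>\frac{\Delta(q\Delta-2)}{\Delta-1}.$$

*(c) At a fixed point with $\tau_i=\tau_j=\tau$, put $\beta=\beta_{ij}$ and $h=1+\pi+s\beta$. Then*

$$\frac{q\,\delta}{(2+y)^2(1+2\delta/\tau)}\;<\;I_{ij}(\delta)=\frac{q\,\delta}{h\big(h+(s+\pi/\beta)\delta\big)}\;<\;q\,\delta.$$

PROOF. By Lemma 2 and Eq. 2, the only possible priors are $1/\phi_i^2=\tau\big(1-\sum_{j\sim i}r_{ij}\big)$, and these give a fixed point whenever they are positive. So $(\tau,s)$ is attainable exactly when $\sum_{j\sim i}r_{ij}<1$ at every node.

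(a) On each link,

$$F_q(q/k)=\frac{k(k-2)}{k-q}\le\frac{k(k-2)}{k-1}<y.$$

Thus $r_{ij}<q_{ij}/k$, and each sum is below 1.

(b) All the $r_{ij}$ equal one number $r$, so the condition is $r<1/\Delta$. This is equivalent to $y>F_q(1/\Delta)=\Delta(q\Delta-2)/(\Delta-1)$.

(c) Hold $\beta_{ji}=\beta$ fixed. By Eq. 9, $m_{ij}$ is $q$ times the SocialPrior message for a link of variance $s'=s+\pi/\beta$. Since $1+s'\beta=h$, the identity in Eq. 6 gives the stated equality. Lemma 2 gives $\tau/2<\beta<\tau$. Hence $1<h<2+y$ and $s'<h/\beta<2h/\tau$, which yield both bounds. □

Part (a) says that MixturePrior replaces the maximum degree $\Delta$ by the number $k$ of active links. Part (b), with $q=1$, shows that the precision bound in Theorem 1(b) is sharp on every graph.

The term linear in $\delta$ in part (c) is $\delta(1-\pi)/(1+\pi+s\beta)^2$, which is the expression in [2, Lemma 7]. Under Eq. 7, our upper bound is at most $k\delta/\deg(i)$, the rate stated there. For fixed $k$, bounded $y$ and $\delta\le\tau$, our lower bound has order at least $\delta/\Delta$. This proves the improvement over the $\delta/(\Delta-1)^2$ of SocialPrior.

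Some condition on $y$ is necessary when $k>2$, although [2, Section 4.5] suggests otherwise. On a $\Delta$-regular graph with $\Delta\ge k=3$, part (b) requires $y>\Delta/(\Delta-1)$.

## 5. BROADER APPLICATIONS

Section 3 showed that degree alone does not constrain a common *exact* precision. A constraint does hold if we count only neighbors that have no other route to each other.

**THEOREM 3.** *In SocialPrior, suppose that all links have variance $\sigma_{sp}^2$, and that $i$ and its neighbors have exact precision $\tau^*$. If the neighbors of $i$ meet $\kappa\ge2$ components of $G-i$, then*

$$\sigma_{sp}^2\tau^*>\frac{\kappa(\kappa-2)}{\kappa-1}.$$

PROOF. Keep $i$ and one of its neighbors in each of these components. Integrate out the other nodes one at a time.

For such a node $v$, let $g$ be its current prior precision, let $c_u$ be the current precisions (inverse variances) of its links, and let $C=g+\sum_uc_u$. Completing the square shows that integrating out $w_v$ replaces the terms $gw_v^2+\sum_uc_u(w_v-w_u)^2$ of $Q$ by

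$$\sum_u\frac{gc_u}{C}\,w_u^2+\sum_{u<u'}\frac{c_uc_{u'}}{C}\,(w_u-w_{u'})^2.$$

The result is again a SocialPrior. No surviving link has a larger variance than before, and no new link joins different components of $G-i$.

We end with a star of degree $\kappa$, whose link variances are at most $\sigma_{sp}^2$ and whose exact precisions are still $\tau^*$. Message passing is exact on a star, so Theorem 1(a) applies. □

On a forest, $\kappa=\deg(i)$, and we recover the degree bound. The complete graph of Section 3 has $\kappa=1$.

## 6. CONCLUSIONS

The degree bound of Chakrabarti and Herbrich rests on two elementary facts. Equal precisions make a link symmetric, and the smallest of a node's $d$ incoming messages is outweighed by its other sources of precision by a factor of more than $d-1$. The bounds on precision and influence both follow by substitution. The same symmetry proves the guarantees for MixturePrior, where the number of active links takes the place of the degree. The bound holds for message passing on all graphs and for exact marginals on forests. For exact marginals on general graphs, it holds with the degree replaced by the number of components that a node separates.
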